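# Vanishing Bias in Balance Optimization Subset Selection (BOSS): A Counting Proof for Separable Responses

Claude

*Autonomous unpublished manuscript*

Observational studies often compare a treatment group with a control group chosen to have the same covariate histograms. Nikolaev et al. (2013) showed that, for separable Lipschitz responses with zero-mean noise, the bias of this comparison tends to zero as the bins are uniformly subdivided, provided that such control groups exist at every stage. This paper proves their theorem by counting. A problem instance contains finitely many covariate values, so narrow bins separate them, and the bias is then exactly zero. The argument needs no error estimate and no continuity assumption. When the pools are allowed to change with the bins, a short adaptation of a standard Lipschitz estimate gives a sharp bound on the bias.

*Subject classifications:* causal inference; covariate balance; estimation bias.

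## 1. Problem Description

When a treatment cannot be assigned at random, the units that receive it may differ systematically from those that do not. A comparison of average responses then mixes the effect of the treatment with the effects of the units' attributes, or *covariates*. A common remedy is to keep only those untreated units that, taken together, resemble the treated ones. This raises the question of how much resemblance is needed to remove the bias.

Matching methods seek resemblance unit by unit. Rosenbaum et al. (2007) relax this requirement for one nominal covariate through *fine balance*, which asks only for equal category frequencies. The *Balance Optimization Subset Selection* approach of Nikolaev et al. (2013) dispenses with matched pairs altogether. Its binned version, BOSS-B, searches for a control group whose histograms agree with those of the treatment group. The main justification for BOSS-B is their Theorem 1, called the *convergence theorem* below. It states that, if responses are sums of Lipschitz functions of individual covariates plus zero-mean noise, then the bias from control groups with exactly the right marginal histograms tends to zero as the bins are refined. The original proof assigns a share of the bias to each bin, bounds this share before and after the bin is split, and extends the comparison to repeated splits.

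A shorter route can be assembled from the matching literature. If matched units have nearby covariates and the response is Lipschitz, then the bias is at most a constant times the matching tolerance. Iacus et al. (2011) develop such bounds for a class of methods that includes coarsened exact matching, and Che et al. (2024, Proposition 4.4) give one for caliper matching. This estimate can be applied to BOSS-B by pairing the units anew for each covariate. Like the original proof, it bounds an approximation error and then drives the bound to zero.

Other work concerns conditions under which there is no error to bound. It is known that marginal balance suffices for additive responses (see Zubizarreta 2015 and the discussion in Che et al. 2024, §2.2). Sauppe and Jacobson (2017) give assumptions under which particular levels of balance are necessary and sufficient for unbiasedness. Kallus (2017, Theorem 4) links coarsened exact matching to responses that are constant on each stratum. These results are the closest antecedents of the proof given here, although none of them is invoked.

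The contribution of this paper is to show that the convergence theorem is a result of this second kind. On a finite instance, agreement of sufficiently fine histograms is the same as agreement of the marginal distributions. This observation is elementary, but it removes the pairing, the inequalities, and the Lipschitz hypothesis from the proof. It also strengthens the conclusion from convergence to eventual equality.

Section 2 states the model and proves the theorem, and then treats changing pools and population averages. Section 3 illustrates the results on small instances. Section 4 closes with directions for further work.

## 2. Counting Approach

### 2.1. Model and Bias

Let $\mathcal T$ be a treatment pool of $N$ units, all of which are used, and let $\mathcal C$ be a finite control pool. Unit $u$ has real covariates $X_{1u},\ldots,X_{Ku}$, a treated response $Y_u^1$, and an untreated response $Y_u^0$. Write $\bar Y^t_{\mathcal S}$ for the average of $Y^t_u$ over a group $\mathcal S$.

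The observed range of covariate $k$ is partitioned into a finite set $\mathbf B^k$ of intervals, called *bins*. Each bin contains its left endpoint, and only the last contains its right endpoint. Let $\delta_k$ be the largest width of a bin in $\mathbf B^k$, and let $\mathcal N_k(\mathcal S,B)$ count the units $u\in\mathcal S$ with $X_{ku}\in B$. The convergence theorem concerns the following form of BOSS-B, in which each covariate is balanced separately.

**Given:** pools $\mathcal T$ and $\mathcal C$ with $|\mathcal C|>|\mathcal T|=N$; bins $\mathbf B^1,\ldots,\mathbf B^K$.

**Objective:** choose $\mathcal S\subset\mathcal C$ with $|\mathcal S|=N$ to minimize

$$\sum_{k=1}^K\sum_{B\in\mathbf B^k}\frac{\big(\mathcal N_k(\mathcal S,B)-\mathcal N_k(\mathcal T,B)\big)^2}{\max(\mathcal N_k(\mathcal T,B),1)}.$$

A solution is *perfectly optimized* if its objective value is zero, that is, if

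$$\mathcal N_k(\mathcal S,B)=\mathcal N_k(\mathcal T,B)\quad\text{for all }k\text{ and all }B\in\mathbf B^k. \tag{1}$$

In a *telescopic refinement*, the bins are subdivided uniformly in successive stages, for example by halving. The only property of such a refinement used below is that $\delta_k\to0$ for every $k$.

Let $\mathcal I$ denote the information from which control groups are selected: the covariates, the treatment indicators, and any random numbers used by the optimization algorithm.

**Assumption 1 (Separable Responses).** *For every unit $u\in\mathcal T\cup\mathcal C$ and $t=0,1$,*

$$Y_u^t=\sum_{k=1}^K h_k^t(X_{ku})+\epsilon_u^t,\qquad E(\epsilon_u^t\mid\mathcal I)=0, \tag{2}$$

*where the $h_k^t$ are real-valued functions.*

This is the response model (5) of Nikolaev et al. (2013), with the conditioning written out. Their proof uses the zero-mean condition in the same sense when it drops the noise of the selected units. Without it, an algorithm could create bias by breaking ties in favor of large responses.

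The average treatment effect for the treated (ATT) is estimated by $\bar Y^1_{\mathcal T}-\bar Y^0_{\mathcal S}$. For a given instance, the effect is $E(\bar Y^1_{\mathcal T}-\bar Y^0_{\mathcal T}\mid\mathcal I)$; its population average is considered in §2.3. The treated responses cancel when the effect is subtracted from the estimator's expectation. By (2), the bias is therefore

$$\mathcal B(\mathcal S)=E(\bar Y^0_{\mathcal T}-\bar Y^0_{\mathcal S}\mid\mathcal I)=\frac1N\sum_{k=1}^K\bigg[\sum_{u\in\mathcal T}h_k^0(X_{ku})-\sum_{u\in\mathcal S}h_k^0(X_{ku})\bigg]. \tag{3}$$

This is the usual expression for conditional bias (e.g., Kallus 2017, Theorem 1).

The convergence theorem assumes (2) together with

$$|h_k^t(x)-h_k^t(x')|\leqslant L_k^t\,|x-x'|\quad\text{for all }k,\,t,\,x,\,x'. \tag{4}$$

It concludes that, for an instance of BOSS-B, the bias of perfectly optimized solutions tends to zero under telescopic refinement.

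### 2.2. The Convergence Theorem

Let $\gamma_k$ be the smallest distance between two distinct values of covariate $k$ in $\mathcal T\cup\mathcal C$, with $\gamma_k=\infty$ if only one value occurs. Because the pools are finite, $\gamma_k>0$.

**Theorem 1.** *Consider a fixed instance of BOSS-B satisfying Assumption 1. If $\delta_k<\gamma_k$ for every $k$, then every perfectly optimized solution $\mathcal S$ has $\mathcal B(\mathcal S)=0$. Consequently, if $\mathcal S_m$ is perfectly optimized at stage $m=1,2,\ldots$ of a telescopic refinement, then $\mathcal B(\mathcal S_m)=0$ for all sufficiently large $m$.*

**Proof.** A bin narrower than $\gamma_k$ contains at most one of the distinct observed values of covariate $k$. Hence (1) says that each value of covariate $k$ occurs equally often in $\mathcal S$ and in $\mathcal T$. The two sums in each bracket of (3) thus have the same terms, and $\mathcal B(\mathcal S)=0$. Under telescopic refinement $\delta_k\to0$, so from some stage on $\delta_k<\gamma_k$ for every $k$. □

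This completes the proof of the convergence theorem. Condition (4) was not used, and the solutions at different stages need not be related to one another.

The proof also shows what the convergence theorem presupposes. A fixed instance has perfectly optimized solutions at every stage if and only if some $N$ control units reproduce each marginal distribution of $\mathcal T$ exactly. Necessity was just shown, and such a group satisfies (1) for any bins. With continuous covariates this requirement will usually fail, so it is natural to let the control pool grow as the bins shrink.

### 2.3. Changing Pools and Population Averages

If the pools change from stage to stage, then $\gamma_k$ may shrink with the bins, and Theorem 1 need not apply. The next proposition covers this case and supplies a rate. It is the standard Lipschitz estimate credited in §1, applied to one covariate at a time.

**Proposition 1.** *Suppose that Assumption 1 and (4) hold. For any pools and any bins, every perfectly optimized solution $\mathcal S$ satisfies*

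$$|\mathcal B(\mathcal S)|\leqslant\sum_{k=1}^K L_k^0\,\delta_k. \tag{5}$$

**Proof.** By (1), the two sums in the $k$th bracket of (3) can be ordered so that their $i$th terms come from the same bin, for $i=1,\ldots,N$. By (4), corresponding terms differ by at most $L_k^0\delta_k$. The bracket is therefore at most $NL_k^0\delta_k$ in absolute value, which gives (5). □

The bound does not depend on the pool sizes, so the bias tends to zero whenever the bin widths do. If covariate $k$ has a range of length $W_k$ and each range is cut into $R$ equal bins, then $|\mathcal B(\mathcal S)|\leqslant R^{-1}\sum_k L_k^0W_k$.

Both results carry over to the population effect, $\mathrm{ATT}=E(Y_u^1-Y_u^0\mid u\text{ is treated})$, by averaging over instances.

**Corollary 1.** *Consider a random instance with given pool sizes and integrable responses, in which each unit of $\mathcal T$ is a random draw from the treated population. Suppose that Assumption 1 holds and that $\mathcal S_m$ is almost surely perfectly optimized at stage $m$ of a telescopic refinement, for every $m$. Then*

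$$E(\bar Y^1_{\mathcal T}-\bar Y^0_{\mathcal S_m})\to\mathrm{ATT}.$$

**Proof.** Since $E(\bar Y^1_{\mathcal T}-\bar Y^0_{\mathcal T})=\mathrm{ATT}$, taking expectations in (3) gives

$$E(\bar Y^1_{\mathcal T}-\bar Y^0_{\mathcal S_m})-\mathrm{ATT}=E(\mathcal B(\mathcal S_m)). \tag{6}$$

By Theorem 1, $\mathcal B(\mathcal S_m)\to0$ almost surely. Moreover, $|\mathcal B(\mathcal S_m)|\leqslant N^{-1}\sum_{u\in\mathcal T\cup\mathcal C}E(|Y_u^0|\mid\mathcal I)$, which is integrable and does not depend on $m$. Dominated convergence finishes the proof. □

Identity (6) involves only one stage, so it remains valid if a different random instance is used at each stage. Under (4), Proposition 1 then bounds the absolute population bias by $\sum_k L_k^0E(\delta_k)$.

## 3. Illustrative Analysis

The examples in this section can be checked by hand. They show how the results of §2 operate and where they cannot be improved.

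### 3.1. A Telescopic Refinement

Let $K=1$ and $h_1^0(x)=x$. Identifying units with their covariate values, take $\mathcal T=\{0,4\}$ and $\mathcal C=\{0,1,3,4\}$, so that $\gamma_1=1$. Table 1 lists the perfectly optimized solutions as the range $[0,4]$ is repeatedly halved. The largest bias reaches zero as soon as $\delta_1<\gamma_1$.

**Table 1.** Perfectly optimized solutions under repeated halving.

| Bins | $\delta_1$ | Perfectly optimized solutions | Largest absolute bias |
|---|---|---|---|
| 1 | 4 | all six pairs | 3/2 |
| 2 | 2 | {0, 3}, {0, 4}, {1, 3}, {1, 4} | 1/2 |
| 4 | 1 | {0, 3}, {0, 4} | 1/2 |
| 8 | 1/2 | {0, 4} | 0 |

### 3.2. Comparison with the Original Argument

Nikolaev et al. (2013) make two further assertions outside the statement of their theorem. The instance above shows that both need adjustment.

First, their proof ends by bounding the bias by $U/|\mathbf B|$, where $|\mathbf B|$ is the total number of bins and $U$ is the bias obtained from the entire control pool. Here both pools have mean 2, so $U=0$, yet $\{0,3\}$ is perfectly optimized for four bins and has bias $1/2$. Proposition 1 gives the same order of decay with a valid constant.

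Second, the discussion after their proof describes the convergence as monotone. The successive solutions $\{1,3\}$, $\{1,4\}$, $\{0,3\}$, $\{0,4\}$ have biases $0$, $-1/2$, $1/2$, $0$, so this can fail for a particular sequence. It does hold for the worst case. A group satisfying (1) after a subdivision also satisfied it before. Hence, on a fixed instance, the largest absolute bias among perfectly optimized solutions cannot increase for as long as such solutions exist.

### 3.3. Discussion of Results

The bound (5) is attained. Cut $[0,1]$ into $R\geqslant2$ equal bins for each covariate, and let $h_k^0(x)=L_k^0x$. Take one treated unit at $(1,\ldots,1)$ and two control units, at $(0,\ldots,0)$ and $(1-1/R,\ldots,1-1/R)$. The second control unit forms a perfectly optimized solution with bias $\sum_kL_k^0/R$.

Separability cannot be dropped from Theorem 1. Following a pattern in Nikolaev et al. (2013, §4), take $\mathcal T=\{(0,0),(1,1)\}$ and $\mathcal S=\{(0,1),(1,0)\}$. These groups satisfy (1) for all bins, but the mean untreated response $x_1x_2$ gives a bias of $1/2$ at every stage.

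## 4. Research Directions

For separable responses on a fixed instance, refining the bins eventually turns histogram balance into exact marginal balance, and this alone accounts for the convergence theorem. Smoothness matters only while a bin still contains several distinct observed values.

The practical difficulty is therefore the existence of perfectly optimized solutions, which this paper, like the original theorem, takes as a hypothesis. A natural next step is to determine how large a control pool must be to contain such a solution at a given bin width. Together with (5), the answer would translate a tolerance on bias into a requirement on data collection.

## References

Che J, Meng X, Miratrix L (2024) Caliper synthetic matching: Generalized radius matching with local synthetic controls. Preprint, arXiv:2411.05246.

Iacus SM, King G, Porro G (2011) Multivariate matching methods that are monotonic imbalance bounding. *J. Amer. Statist. Assoc.* 106(493):345–361.

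Kallus N (2017) A framework for optimal matching for causal inference. *Proc. 20th Internat. Conf. Artificial Intelligence and Statistics*, JMLR W&CP 54. arXiv:1606.05188.

Nikolaev AG, Jacobson SH, Cho WKT, Sauppe JJ, Sewell EC (2013) Balance optimization subset selection (BOSS): An alternative approach for causal inference with observational data. *Oper. Res.* 61(2):398–412.

Rosenbaum PR, Ross RN, Silber JH (2007) Minimum distance matched sampling with fine balance in an observational study of treatment for ovarian cancer. *J. Amer. Statist. Assoc.* 102(477):75–83.

Sauppe JJ, Jacobson SH (2017) The role of covariate balance in observational studies. *Naval Res. Logist.* 64(4):323–344.

Zubizarreta JR (2015) Stable weights that balance covariates for estimation with incomplete outcome data. *J. Amer. Statist. Assoc.* 110(511):910–922.
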